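# A Sharp Precision-Conditioning Tradeoff for Barycentric Physics-Informed Models on General Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Explicit BWLer solves a partial differential equation (PDE) by training the nodal values of a Chebyshev interpolant. Liu et al. bounded its gradient descent error on an interval, in terms of a finite-difference bias and a condition number. We determine the tradeoff between precision and conditioning for stable linear PDEs with analytic solutions, of any order and type, on Lipschitz domains in any dimension. If the domain is not the whole interpolation box, the best condition number compatible with precision $\epsilon$ at degree $N$ is
$$\exp\Big(\Theta\big(\log^{3/2}(1/\epsilon)/\sqrt N\big)\Big),$$
up to powers of $N$. An explicit penalty on the nodes outside the domain attains this value, and no surrogate operator or other penalty improves on it. With the penalty, gradient descent reaches precision $\epsilon$ in $\mathrm{polylog}(1/\epsilon)$ operations. Without it, the error decays like $t^{-1/2}$ for every nonzero analytic solution, again up to powers of $N$, and the worst-case cost is at least a power of $1/\epsilon$.

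## 1 Introduction

Physics-informed learning fits a model to a PDE by minimizing squared residuals at collocation points [2]. Liu et al. [1] showed that this approach can come close to machine precision when the model is a barycentric Chebyshev interpolant with trainable nodal values. They call this model *explicit BWLer*. Their main theorem splits its error on an interval into expressivity, misspecification and optimization gaps.

That theorem is only an upper bound, and it leaves the condition number as a parameter. It therefore does not say how much ill-conditioning a given precision requires. It also does not cover irregular domains, where the reported accuracy is much lower: about $10^{-2}$ for a Poisson problem on a square with holes, against $10^{-13}$ for convection on a rectangle.

We ask: *(i) what is the smallest condition number that permits a given precision, and (ii) can gradient descent reach high precision quickly on a general domain?* Our answer has three parts.

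- **We find the convergence rate of the plain loss.** On every domain other than the full box, its error is $t^{-1/2}$ up to powers of $N$, for exponentially many steps $t$ (Theorem 3.1).
- **We prove an error decomposition with exponentially small bias and explicit conditioning.** A ghost penalty of order $k$ gives bias $e^{-ck}$ and condition number $\exp(Ck^{3/2}/\sqrt N)$, up to powers of $N$ (Theorem 5.1). This lowers the training cost from polynomial to polylogarithmic in $1/\epsilon$.
- **We prove a matching lower bound.** It applies to arbitrary surrogate operators, collocation points and quadratic penalties (Theorem 5.2).

On the interval treated in [1], we also show that the misspecification gap can be removed without worsening the order of the condition number (Proposition 5.3).

## 2 Background

This section fixes the problem and recalls the known bound. Appendix A discusses related work, and Appendix B contains the formal statements and all proofs.

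### 2.1 Physics-informed losses

Let $Q=[-1,1]^n$, and let $\Omega\subseteq Q$ be the closure of a connected Lipschitz domain. One coordinate may be time. We call $\Omega$ *irregular* if $\Omega\ne Q$, and write $\|f\|_E=\sup_E|f|$.

The PDE and its initial and boundary conditions form a finite list of linear constraints of order at most $d$,
$$L_iu=g_i\quad\text{on }\Gamma_i\subseteq\Omega .$$
Given finite collocation sets $Y_i\subseteq\Gamma_i$, the *plain loss* of a model $p$ is
$$\|A_0p-b_0\|_2^2=\sum_i\sum_{y\in Y_i}|L_ip(y)-g_i(y)|^2 .$$
We assume that the problem is stable and that $u$ is analytic near $\Omega$ (Definition B.1). The solution need not extend analytically to $Q$.

### 2.2 Barycentric interpolants and the known tradeoff

Let $X_N$ be the tensor grid of the Chebyshev–Gauss–Lobatto (CGL) nodes $x_j=\cos(j\pi/N)$, $0\le j\le N$. Let $\mathbb Q_N$ be the space of polynomials of degree at most $N$ in each variable. Explicit BWLer represents $p\in\mathbb Q_N$ by its vector $\theta$ of values on $X_N$. We identify $p$ with $\theta$, so $\|p\|_2$ and $\langle p,q\rangle$ refer to nodal values.

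Gradient descent on $\|A\theta-b\|_2^2$ is
$$\theta^{(0)}=0,\qquad \theta^{(t+1)}=\theta^{(t)}-\|A\|^{-2}A^\top(A\theta^{(t)}-b).\tag{1}$$
We write $u_N^{(t)}$ for the polynomial with values $\theta^{(t)}$, and $\kappa(A)=\sigma_{\max}(A)/\sigma_{\min}(A)\in[1,\infty]$.

For $\Omega=[-1,1]$ and finite differences of order $k$, Theorem 5.1 of [1] states
$$\|u-u_N^{(t)}\|_\Omega\le O(\rho^{-N})+\widetilde O\big(N^{-(k+1-d)}\big)+\widetilde O\big(e^{-t/\kappa^2}\big),\tag{2}$$
where $\rho>1$ measures analyticity. Its formal version has no boundary rows and passes from residuals to errors without a stability constant, so our proofs do not use it.

## 3 The plain loss converges slowly on every irregular domain

We first analyze the unmodified method with exact spectral derivatives.

**Theorem 3.1 (Rate of the plain loss, informal).** *Let $\Omega$ be irregular and let $u\neq0$ be analytic. For large $N$ and $1\le t\le e^{cN}$, gradient descent on the plain loss satisfies*
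$$N^{-C}\,t^{-1/2}\;\le\;\|u-u_N^{(t)}\|_\Omega\;\le\;N^{C}\,t^{-1/2}.$$

The statement holds for each individual solution, including that of the Poisson benchmark in [1]. The proof shows that faster convergence would produce a smooth function equal to $u$ inside $\Omega$ and to zero outside. See Theorem B.11.

## 4 A ghost penalty built from barycentric extrapolation

The plain loss barely constrains the *ghost nodes* $X_N\setminus\Omega$. We tie each ghost value to a windowed extrapolation of the model from inside $\Omega$. The construction combines the ghost penalty idea from unfitted finite elements [14, 15] with extension along lines [16]. It depends on the domain but not on the PDE.

Fix an integer $1\le k\le c_0N$, where $c_0$ is a small constant, and set
$$\delta=35\sqrt n\,k/N,\qquad \ell=\lfloor N/(2k)\rfloor,\qquad \Omega_s=\{x\in Q:\operatorname{dist}(x,\Omega)\le s\}.$$

**Window.** Starting from the generalized Jackson kernel $J$, define for $0\le j\le N$
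$$J(\phi)=\Big(\frac{\sin(\ell\phi/2)}{\ell\sin(\phi/2)}\Big)^{2k},\qquad Z=\sum_{l\in\mathbb Z_{2N}}J\big(\tfrac{\pi l}N\big),\qquad \psi_j(\cos\phi)=\frac1Z\sum_{\substack{l\in\mathbb Z_{2N}\\ l=\pm j}}J\big(\phi-\tfrac{\pi l}N\big).$$
For a node $\xi=(x_{j_1},\dots,x_{j_n})$, let $\psi_\xi=\psi_{j_1}\otimes\dots\otimes\psi_{j_n}$. The window is
$$\chi=\sum_{\xi\in X_N\cap\Omega_{2\delta}}\psi_\xi .$$

**Extrapolation.** Lipschitz domains satisfy a cone condition. There are $\gamma,h\in(0,1]$ such that each $z\in\Omega$ has a unit vector $\nu_z$ with
$$\overline B(z+s\nu_z,\gamma s)\subseteq\Omega\qquad(0\le s\le h).\tag{3}$$
Let $\xi\in\Omega_{3\delta}$ be a ghost node, and let $z$ be a nearest point of $\Omega$. Then $\xi+s\nu_z\in\Omega$ for $s\in[3\delta/\gamma,h]$. Interpolate $s\mapsto p(\xi+s\nu_z)$ at the $k+1$ CGL nodes of this interval, and let $E_\xi p$ be the value of the interpolant at $s=0$. For ghost nodes outside $\Omega_{3\delta}$, set $E_\xi=0$.

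**Loss.** The ghost-penalized loss is
$$\|Ap-b\|_2^2=\|A_0p-b_0\|_2^2+\sum_{\xi\in X_N\setminus\Omega}|G_\xi p|^2,\qquad G_\xi p=p(\xi)-\chi(\xi)E_\xi p.\tag{4}$$
The model and the optimizer are unchanged.

## 5 Ghost-penalized BWLer and the sharp tradeoff

### 5.1 The ghost penalty gives high precision at polylogarithmic cost

**Theorem 5.1 (Error decomposition on general domains, informal).** *For a stable linear PDE with an analytic solution, gradient descent on (4) satisfies*
$$\|u-u_N^{(t)}\|_\Omega\le\underbrace{N^Ce^{-ck}}_{\text{expressivity and bias}}+\underbrace{N^Ce^{-t/\kappa^2}}_{\text{optimization}},\qquad \kappa\le N^C\exp\big(Ck^{3/2}/\sqrt N\big).$$

See Theorem B.7. Taking $k\asymp\log(1/\epsilon)$ and $N\asymp k^3$ gives precision $\epsilon$ in $\mathrm{polylog}(1/\epsilon)$ operations.

Two effects determine the exponent.

- **Precision vs. layer width.** A window of degree $N$ falls from $1-e^{-k}$ to $e^{-k}$ over a distance $\delta\asymp k/N$.
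- **Layer width vs. conditioning.** Extrapolation of order $k$ over that distance amplifies values by $\exp(Ck\sqrt\delta)$.

### 5.2 No surrogate or penalty does better

**Theorem 5.2 (Matching lower bound, informal).** *Let $\Omega$ be irregular and $k\le N$. Suppose that $t$ steps of gradient descent on a least-squares loss in the nodal values give precision $e^{-k}$ for all analytic solutions. Then*
$$\min\{\kappa,\sqrt t\}\ge N^{-C}\exp\big(ck^{3/2}/\sqrt N\big).$$

See Theorem B.9, which includes a normalization condition on the data. Together, the two theorems show that polylogarithmic training requires degree
$$N\gtrsim \log^3(1/\epsilon)\big/\big(\log\log(1/\epsilon)\big)^2,$$
and that this degree suffices (Corollary B.10). Approximation alone needs only $N\asymp\log(1/\epsilon)$.

### 5.3 On the interval, misspecification does not improve conditioning

**Proposition 5.3 (Interval case, informal).** *For a well-posed problem of order $d$ on $[-1,1]$, nodal collocation with spectral derivatives satisfies*
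$$\|u-u_N^{(t)}\|_Q\le CN^{2d}\rho^{-N}+Ce^{-t/\kappa^2},\qquad \kappa\le CN^{2d}.$$
*Every finite-difference surrogate of fixed order on the same grid has $\kappa\ge cN^{2d}$.*

See Proposition B.13. The growth rate $N^{2d}$ for spectral derivatives is well known [7]. We include the proposition to complete the comparison with (2). The $O(N^d)$ conditioning quoted in [1] for short stencils does not hold on the CGL grid.

## 6 Conclusion

**Discussion.** The tradeoff depends on whether the domain fills the box. On the box, precision $e^{-cN}$ is compatible with polynomial conditioning. On every other Lipschitz domain, precision $e^{-k}$ costs a factor $\exp(\Theta(k^{3/2}/\sqrt N))$. One extra residual per ghost node attains this cost and speeds up gradient descent exponentially.

**Limitations.** The upper and lower bounds match up to powers of $N$ and the constant in the exponent. These depend on the dimension and the problem, and we have not optimized them. The analysis is for linear PDEs in exact arithmetic, and we report no experiments. The lower bounds on step counts concern gradient descent on nodal values. They do not restrict second-order methods, direct solvers or changes of basis, although Lemma B.8 applies to the polynomial returned by any method.

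## A Related work

### A.1 Conditioning and gradient descent

De Ryck et al. [5] relate training speed to operator conditioning and precondition Fourier features. Changes of basis give bounded condition numbers on intervals [6, 7] and for elliptic problems with tensor-product structure [8]. In those settings they are better conditioned than our nodal scheme. They do not treat a general domain embedded in a box.

Iteration (1) is Landweber's method, and Lemma B.3 collects its standard estimates [21]. Tight algebraic rates are known under assumed power laws for the spectrum [22]. Theorem 3.1 derives its rate from the geometry, with no such assumption.

### A.2 Frames and impossibility theorems

A basis on a box becomes exponentially ill-conditioned when restricted to a subdomain. Regularized direct solvers can nevertheless be accurate [9–11]. Wu [12] determines exponential growth rates for a particular one-dimensional collocation scheme of this kind. These works keep the ill-conditioned matrix, whereas we ask how well conditioned any accurate loss can be.

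Our lower bound follows the strategy of Platte, Trefethen and Kuijlaars [13], who test an accurate method on an extremal polynomial. Their obstruction comes from equispaced sampling. Ours persists when the solution is known at every point of $\Omega$.

### A.3 Ghost penalties and function extension

Ghost penalties originate with Burman [14], and their connection to discrete extension is developed in [15]. Smooth extensions are used in the spectral solvers [19, 20]. The closest precedent for $\chi(\xi)E_\xi$ is the method of Epstein, Fryklund and Jiang [16]. They extrapolate along normals from Chebyshev nodes, multiply by a window, and compute the norm of the extrapolation weights. Estimates like Lemma B.5 appear in [16, 17], and cutting off polynomial approximants in a shrinking layer goes back to [18].

To our knowledge, the two-sided $k^{3/2}/\sqrt N$ law, the polylogarithmic guarantee for (1) on general domains, and the lower bound in Theorem 3.1 are new.

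## B Theory

### B.1 Setting and tools

Throughout, $N\ge2$. Positive constants $c,C$ may change between occurrences. They depend on the problem, but not on $N,k,t$ or $u$ unless stated. Constant factors are absorbed into $N^C$.

**Definition B.1 (Admissible problem).** We assume the following.

1. The set $\Omega\subseteq Q$ is nonempty, compact and connected, and satisfies (3).
2. Each $\Gamma_i\subseteq\Omega$ is compact, and $L_iv(y)=\sum_{\alpha,\tau}a_{i\alpha\tau}(y)\,\partial^\alpha v(y+\tau)$. The sum is finite, $|\alpha|\le d$, the coefficients are continuous, and $\Gamma_i+\tau\subseteq\Omega$. The shifts $\tau$ allow periodic conditions.
3. There are at most $N^C$ collocation points, and
$$\|p\|_\Omega\le N^C\|A_0p\|_2\qquad(p\in\mathbb Q_N).\tag{5}$$
4. The solution belongs to $\mathcal H_r$ for a fixed $r\in(0,1]$. This is the space of bounded holomorphic functions on $U_r=\{z\in\mathbb C^n:\operatorname{dist}(z,\Omega)<r\}$ that are real at real points. We set $M_u=\|u\|_{U_r}$ and $g_i=L_iu$.

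A method has *precision* $\epsilon$ if its error on $\Omega$ is at most $\epsilon M_u$ for every $u\in\mathcal H_r$.

We use four classical facts. See [3] for the first three and [4] for the last. Here $T_j$ is the Chebyshev polynomial and $\mathcal E_\rho$ is the open Bernstein ellipse.

- **(F1)** CGL interpolation of degree $m$ has Lebesgue constant at most $m+1$. Hence $\|p\|_Q\le(N+1)^n\|p\|_2$ on $\mathbb Q_N$.
- **(F2)** The Chebyshev coefficients of $f$ satisfy $|c_j|\le2\|f\|_{[-1,1]}$. If $f$ is holomorphic and bounded by $M$ in $\mathcal E_\rho$, then $|c_j|\le2M\rho^{-j}$. The degree-$m$ CGL interpolant of $T_j$ is some $T_{j'}$ with $j'\le m$.
- **(F3)** A polynomial of degree $m$ bounded by $1$ on $[-1,1]$ is bounded by $\rho^m$ on $\overline{\mathcal E_\rho}$. In particular, it is bounded by $e^{m|z|}$ at $z\in\mathbb C$, and by $e^{m\sqrt{2y}}$ at $\pm(1+y)$ for $y\geq 0$. Also, $T_m(1+y)\ge\frac12e^{m\sqrt y}$ for $0\le y\le1$.
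- **(F4)** If a convex body $K$ contains a ball of radius $R$ and $f$ has total degree $m$, then $\|\nabla f\|_K\le2m^2R^{-1}\|f\|_K$.

The balls in (3) sweep out a convex body containing a ball of radius $\gamma h$. Thus (F4) gives, for $f$ of total degree $m$,
$$\|\partial^\alpha f\|_\Omega\le(Cm^2)^{|\alpha|}\|f\|_\Omega .\tag{6}$$
Together with (F1), and with (5) for $p=1$, this yields
$$\|A_0p\|_2\le N^C\|p\|_\Omega,\qquad N^{-C}\le\|A_0\|\le N^C,\qquad \|b_0\|_2\le N^C\|u\|_{C^d(\Omega)} .\tag{7}$$
Cauchy's estimates give $\|u\|_{C^d(\Omega)}\le CM_u$.

Condition (5) controls $p$ only inside $\Omega$. It follows from a weak a priori estimate for the PDE.

**Lemma B.2 (Stable PDEs admit stable collocation).** *Assume items 1 and 2 of Definition B.1, and suppose $\|v\|_{L^1(\Omega)}\le C\max_i\|L_iv\|_{\Gamma_i}$ for all polynomials $v$. Then (5) holds for suitable sets with $|Y_i|\le(N+1)^n$. If the coefficients are Lipschitz, it holds whenever each $Y_i$ is $N^{-C'}$-dense in $\Gamma_i$, for a large enough constant $C'$.*

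*Proof.* Let $|p|$ attain its maximum over $\Omega$ at $z$. By (6), $|p|\ge\frac12\|p\|_\Omega$ on the ball in (3) with $s=cN^{-2}$. Hence
$$\|p\|_\Omega\le CN^{2n}\|p\|_{L^1(\Omega)}\le N^C\max_i\|L_ip\|_{\Gamma_i}.$$

Let $V_i$ be the space of functions $L_ip$ on $\Gamma_i$, $p\in\mathbb Q_N$. Choose $Y_i$ to be $\dim V_i$ points maximizing the absolute interpolation determinant (Fekete points). By Cramer's rule the cardinal functions are bounded by $1$, so $\|f\|_{\Gamma_i}\le\dim V_i\,\|f\|_{Y_i}$ on $V_i$. This proves the first claim.

For the second, let $x$ be within distance $\eta\le cN^{-2}$ of some $z\in\Omega$. Then $x+s\nu_z\in\Omega$ for $s\in[\eta/\gamma,h]$, so (F3) gives $|f(x)|\le C\|f\|_\Omega$ for $f\in\mathbb Q_N$. Apply this to the derivatives of $p$ and use (6). For $\eta$-dense sets we obtain $\|L_ip\|_{\Gamma_i}\le\|L_ip\|_{Y_i}+N^C\eta\|p\|_\Omega$. The last term can be absorbed when $\eta=N^{-C'}$. ∎

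After rescaling, all three linear benchmarks of [1] satisfy this hypothesis. For convection it follows from characteristics, for the wave equation from d'Alembert's formula with reflections, and for the Poisson problem from the maximum principle. The first two solutions are entire. The Poisson solution continues analytically across the sides, corners and circles by Schwarz reflection.

**Lemma B.3 (Gradient descent).** *Let $A\ne0$, $b$ and $\theta^*$ be arbitrary, and set $\varrho=b-A\theta^*$. For $t\ge1$ and every vector $q$, iteration (1) satisfies*

- (a) $\|A(\theta^{(t)}-\theta^*)\|_2\le\|\varrho\|_2+e^{-t/\kappa(A)^2}\|b\|_2$;
- (b) $\|A(\theta^{(t)}-\theta^*)\|_2\le\|\varrho\|_2+t^{-1/2}\|A\|\,\|\theta^*\|_2$;
- (c) $\|\theta^{(t)}\|_2\le\min\{\kappa(A),\sqrt t\}\,\|b\|_2/\|A\|$;
- (d) $|\langle\theta^{(t)},q\rangle|\le\big(\sqrt t\,\|\theta^*\|_2+t\|\varrho\|_2/\|A\|\big)\,\|Aq\|_2/\|A\|$.

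*Proof.* Rescale $A$ and $b$ so that $\|A\|=1$. Put $H=I-AA^\top$ and $\Sigma=\sum_{j<t}H^j$. Then $\theta^{(t)}=A^\top\Sigma b$ and $A\theta^{(t)}=(I-H^t)b$. With $\Pi$ the orthogonal projection onto the range of $A$,
$$A(\theta^{(t)}-\theta^*)=\Pi\varrho-H^t\Pi b=(I-H^t)\varrho-H^tA\theta^*,$$
$$\langle\theta^{(t)},q\rangle=\langle\Sigma A\theta^*+\Sigma\varrho,Aq\rangle .$$
Now use $\|\Sigma\|\le t$, the singular value decomposition of $A$, and the following inequalities for $x\in(0,1]$:
$$(1-x^2)^t\le e^{-tx^2},\qquad x(1-x^2)^t\le t^{-1/2},\qquad x\sum_{j<t}(1-x^2)^j\le\min\{tx,1/x\}\le\sqrt t.\qquad∎$$

### B.2 Formal statement and proof of Theorem 5.1

Set $D=4\sqrt n/r\ge4$ and $w=\sqrt{24\delta/(\gamma h)}$, so that $w=C\sqrt{k/N}$. Fix $c_0>0$ small enough that $k\le c_0N$ implies
$$(d+1)k\le N/2,\qquad 6\delta\le\min\{\gamma h,r\},\qquad 2w\le\min\{\log(1+r),\,1/\log D\}.\tag{8}$$

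**Lemma B.4 (Window).** *The $\psi_\xi$ lie in $\mathbb Q_{\lfloor N/2\rfloor}$, are nonnegative on $Q$, and sum to $1$. For $x\in Q$,*
$$\sum_{|\xi-x|\ge\delta}\psi_\xi(x)\le N^Ce^{-2k}.\tag{9}$$
*Hence $0\le\chi\le1$ on $Q$, $\;1-\chi\le N^Ce^{-2k}$ on $\Omega_\delta$, and $\chi\le N^Ce^{-2k}$ on $Q\setminus\Omega_{3\delta}$.*

*Proof.* The kernel $J$ is an even, nonnegative trigonometric polynomial of degree $k(\ell-1)\le N/2$. The sum of its $2N$ equispaced translates is therefore constant, and equals $Z\ge J(0)=1$. This gives the first sentence.

Suppose $|\cos\phi-x_j|\ge35k/N$. Since $\ell\ge N/(4k)$ and $35>4e\pi$, the distance on the circle from $\phi$ to $\pm\pi j/N$ is at least $e\pi/\ell$. For $0<|\vartheta|\le\pi$ we have $J(\vartheta)\le(\pi/(\ell|\vartheta|))^{2k}$. Thus $\psi_j(\cos\phi)\le2e^{-2k}$. If $|\xi-x|\ge\delta$, this applies in at least one coordinate, and (9) follows. The bounds on $\chi$ follow from (9) and the triangle inequality. ∎

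**Lemma B.5 (Extrapolation).** *For every ghost node $\xi\in\Omega_{3\delta}$, every $v\in C(\Omega)$ and every $u\in\mathcal H_r$,*
$$|E_\xi v|\le(k+1)e^{kw}\|v\|_\Omega,\qquad |u(\xi)-E_\xi u|\le CM_u(1+r)^{-k/2}.$$

*Proof.* Map $[3\delta/\gamma,h]$ affinely onto $[-1,1]$. By (8), the point $s=0$ goes to $-(1+y)$ with $y\le12\delta/(\gamma h)=w^2/2$. The first bound follows from (F1) and (F3).

Every point of $\mathcal E_{1+r}$ is at distance less than $r$ from $[-1,1]$, and the inverse affine map is a contraction. So $u(\xi+s\nu_z)$, in the new variable, is holomorphic and bounded by $M_u$ in $\mathcal E_{1+r}$. Interpolation reproduces its Chebyshev terms of degree at most $k$. By (F2) and (F3),
$$|u(\xi)-E_\xi u|\le\sum_{j>k}2M_u(1+r)^{-j}\cdot2e^{jw}.$$
Finally, $e^w\le(1+r)^{1/2}$ by (8). ∎

**Lemma B.6 (Comparison polynomial).** *For each $u\in\mathcal H_r$ there is $p^*\in\mathbb Q_N$ such that each of*
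$$\|p^*-\chi u\|_{\Omega_{3\delta}},\qquad \|p^*\|_{Q\setminus\Omega_{3\delta}},\qquad \|p^*-u\|_{C^d(\Omega)}$$
*is at most $M_uN^Ce^{-k/\log D}$.*

*Proof.* Let $m=d+\lfloor k/\log D\rfloor\le N/2$. For $y\in\Omega_{2\delta}$, let $P_y$ be the Taylor polynomial of $u$ at $y$ of total degree $m$. The complex ball of radius $r/2$ about $y$ lies in $U_r$. By Cauchy's estimate on complex lines, the homogeneous Taylor term of degree $j$ is at most $M_u(2|x-y|/r)^j$ in modulus. Since $2\delta/r\le1/e$ and $\operatorname{diam}Q=2\sqrt n$,
$$|u(x)-P_y(x)|\le M_ue^{-m}\quad(|x-y|\le\delta),\qquad \|P_y\|_Q\le M_uD^{m+1}\le CM_ue^k.\tag{10}$$

Define
$$p^*=\sum_{\xi\in X_N\cap\Omega_{2\delta}}\psi_\xi P_\xi\in\mathbb Q_N .$$
At $x\in\Omega_{3\delta}$ we have $p^*-\chi u=\sum_\xi\psi_\xi(P_\xi-u)$, summed over the same nodes. Terms with $|\xi-x|<\delta$ contribute at most $M_ue^{-m}$. By (9) and (10), the others contribute at most $M_uN^Ce^{-k}$. At $x\in Q\setminus\Omega_{3\delta}$, every term of $p^*$ has $|\xi-x|\geq\delta$. This proves the first two bounds.

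For the third, fix $x\in\Omega$. The convex set $K=Q\cap\overline B(x,\delta)$ lies in $\Omega_\delta$ and contains a cube of side $\delta/\sqrt n\ge35/N$. On $K$,
$$|p^*-P_x|\le|p^*-\chi u|+(1-\chi)|u|+|u-P_x|\le M_uN^Ce^{-k/\log D}.$$
By (F4), the derivatives of $p^*-P_x$ up to order $d$ obey the same bound with a larger $C$. Since $m\ge d$, the derivatives of $P_x$ and $u$ up to order $d$ agree at $x$. ∎

**Theorem B.7 (Error decomposition for ghost-penalized BWLer).** *For an admissible problem, an integer $1\le k\le c_0N$ and $t\ge1$, iteration (1) on the loss (4) satisfies*
$$\|u-u_N^{(t)}\|_\Omega\le M_uN^C\big(e^{-ck}+e^{-t/\kappa(A)^2}\big),\qquad \kappa(A)\le N^C\exp\big(Ck^{3/2}/\sqrt N\big).$$
*If $\Omega=Q$, then $\kappa(A)\le N^C$ for every such $k$.*

*Proof.* **1. Conditioning.** By (7), (F1) and Lemma B.5, $\|A\|\le N^Ce^{kw}$. At nodes in $\Omega$ we have $|p(\xi)|\le\|p\|_\Omega$. At ghost nodes,
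$$|p(\xi)|\le|G_\xi p|+(k+1)e^{kw}\|p\|_\Omega .$$
With (5), this gives $\|p\|_2\le N^Ce^{kw}\|Ap\|_2$. Hence $\kappa(A)\le N^Ce^{2kw}$, which is the claimed bound. If $\Omega=Q$, there are no ghost nodes and the factors $e^{kw}$ do not arise.

**2. Expressivity and bias.** Take $p^*$ from Lemma B.6. That lemma bounds $A_0p^*-b_0$ and the ghost rows outside $\Omega_{3\delta}$. For the remaining rows,
$$G_\xi p^*=(p^*-\chi u)(\xi)+\chi(\xi)\big(u(\xi)-E_\xi u\big)+\chi(\xi)E_\xi(u-p^*).$$
Lemmas B.6 and B.5 bound the first two terms. The third is at most $M_uN^Ce^{kw-k/\log D}\le M_uN^Ce^{-k/(2\log D)}$, by (8). Therefore $\|Ap^*-b\|_2\le M_uN^Ce^{-ck}$.

**3. Optimization.** By (5) and Lemma B.3(a),
$$\|u_N^{(t)}-p^*\|_\Omega\le N^C\big(\|Ap^*-b\|_2+e^{-t/\kappa(A)^2}\|b\|_2\big).$$
Use $\|b\|_2\le M_uN^C$ and add $\|p^*-u\|_\Omega$. ∎

### B.3 Formal statement and proof of Theorem 5.2

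Fix $\beta\ge0$. A *scheme* consists of a nonzero matrix $\widetilde A$ with $(N+1)^n$ columns and a data map $u\mapsto\widetilde b(u)$ satisfying
$$\|\widetilde b(u)\|_2\le N^\beta\,\|\widetilde A\|\,\|u\|_{C^d(\Omega)}.\tag{11}$$
For a large enough fixed $\beta$, (5) and (7) show that this includes the plain loss and every surrogate of $A_0$ that is exact on constants. Adding rows with zero data preserves (11), so it also includes (4) and all other penalties of the form $\|Gp\|_2^2$.

**Lemma B.8 (Accuracy inside forces growth outside).** *Let $\Omega\ne Q$. There is $k_0$ such that, for every real $k\in[k_0,N]$, some polynomial $v$ of total degree at most $N$ has the following properties. First, $\|v\|_\Omega\le1$ and $M_v\le e^{k/8}$. Second, every $p\in\mathbb Q_N$ with $\|p-v\|_\Omega\le e^{-k/2}$ satisfies*
$$\|p\|_Q\ge\tfrac14\exp\big(ck^{3/2}/\sqrt N\big).$$

*Proof.* **1. Geometry.** The interior of $Q$ is connected and meets both $\Omega$ and its complement, so it contains a point of $\partial\Omega$. Choose $y\in Q\setminus\Omega$ so close to that point that a nearest point $z\in\Omega$ to $y$ is also interior to $Q$. Put
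$$\varphi(x)=\frac{|x-y|^2-|z-y|^2}{2n},\qquad \nu=\nu_z,\qquad \nu'=\frac{z-y}{|z-y|}.$$
Then $0\le\varphi\le2$ on $\Omega$ and $\varphi(z)=0$. By (3), $z+s(\nu-\gamma\nu')\in\Omega$ for $0\le s\le h$. Differentiating $\varphi$ along this ray gives $\nu\cdot\nu'\ge\gamma$. We can therefore fix $s_1\in(0,h]$ and $c_1>0$ such that
$$z+s\nu\in Q\quad(|s|\le s_1),\qquad c_1s\le-\varphi(z-s\nu)\le1\quad(0\le s\le s_1).$$

**2. Test polynomial.** Let $C_1\ge1$ bound the polynomial $1-\varphi$ on $Q\cup U_r$. Set $m=\lfloor k/(8C_1)\rfloor$ and $v=T_m(1-\varphi)$. Its total degree is $2m\le N$, and $\|v\|_\Omega\le1$. By (F3), $|v|\le e^{k/8}$ on $Q\cup U_r$.

**3. Propagation of smallness.** Since $k^{3/2}/\sqrt N\le k$, we may assume $\|p\|_Q\le e^{k/8}$. The polynomial $f(s)=(p-v)(z+s\nu)$ has degree at most $nN$. It is bounded by $e^{-k/2}$ on $[0,s_1]$ and by $2e^{k/8}$ on $[-s_1,s_1]$.

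Let $\sigma=s_1k/(112nN)$. For complex $|s|\le14\sigma$, (F3) gives
$$|f(s)|\le2e^{k/8}e^{nN|s|/s_1}\le2e^{k/4}.$$
Write $f(\sigma(1+x))=\sum_jc_jT_j(x)$. Since $2\sigma\le s_1$ and $|1+x|\le14$ on $\mathcal E_{25}$, (F2) gives both $|c_j|\le2e^{-k/2}$ and $|c_j|\le4e^{k/4}25^{-j}$. Their geometric mean yields $|c_j|\le3e^{-k/8}5^{-j}$. As $|T_j(-2)|\le4^j$,
$$|f(-\sigma)|\le15e^{-k/8}\le\tfrac14$$
for large $k_0$.

**4. Growth.** By (F3), $v(z-\sigma\nu)\ge\frac12e^{m\sqrt{c_1\sigma}}$. Thus $p(z-\sigma\nu)\ge\frac14e^{m\sqrt{c_1\sigma}}$. For large $k_0$, we have $m\sqrt{c_1\sigma}\ge ck^{3/2}/\sqrt N$. ∎

**Theorem B.9 (Lower bound for all schemes).** *Let $\Omega\ne Q$, let $k\in[1,N]$ be real, and let $1\le t\le\infty$. If $t$ steps of (1) on a scheme give precision $e^{-k}$, then*
$$\min\{\kappa(\widetilde A),\sqrt t\}\ge N^{-C-\beta}\exp\big(ck^{3/2}/\sqrt N\big).$$

*Proof.* For $k<k_0$, enlarge $C$ so that the right side is at most $1$. Otherwise, run the scheme on $v$ from Lemma B.8. Its output $p$ satisfies $\|p-v\|_\Omega\le e^{-7k/8}$, so the lemma bounds $\|p\|_Q$ from below. By (6), $\|v\|_{C^d(\Omega)}\le N^C$. Then (F1), Lemma B.3(c) and (11) give
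$$\|p\|_Q\le N^{C+\beta}\min\{\kappa(\widetilde A),\sqrt t\},$$
where $t=\infty$ follows by taking limits. Comparing the two bounds proves the claim. ∎

We also need an elementary bound on the degree. The set $\Omega$ contains a segment parallel to the first axis. Let $u$ be $T_{N+1}$ rescaled to this segment, as a function of the first coordinate. Then $M_u\le e^{CN}$ by (F3). By equioscillation, $\|u-p\|_\Omega\ge1$ for all $p\in\mathbb Q_N$. Hence precision $\epsilon$ always requires
$$N\ge c\log(1/\epsilon).\tag{12}$$

**Corollary B.10 (Sharp tradeoff and training cost).** *Consider an admissible problem with $\Omega\ne Q$. Fix $\beta$ large enough to include (4), and let $\lambda=\log(1/\epsilon)$ be large.*

1. *For $\log N\le\lambda\le cN$, the infimum $\kappa^*$ of the condition numbers of schemes that reach precision $\epsilon$ satisfies*
$$N^{-C}\exp\big(c\lambda^{3/2}/\sqrt N\big)\le\kappa^*\le N^C\exp\big(C\lambda^{3/2}/\sqrt N\big).$$
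2. *With $N=O(\lambda^3/\log^2\lambda)$, gradient descent on (4) reaches precision $\epsilon$ in $\lambda^{O(1)}$ arithmetic operations.*
3. *For fixed $B$, any scheme reaching precision $\epsilon$ in at most $\lambda^B$ steps has $N\ge c_B\lambda^3/\log^2\lambda$.*

*Proof.* For item 1, use Theorem B.9 with $k=\lambda$ and Theorem B.7 with $k=\lceil C'\lambda\rceil$, where $C'$ is a large constant.

For item 2, take $k=\lceil C'\lambda\rceil$ and $N=\lceil k^3/\log^2k\rceil$. Then $k\le c_0N$ and $k^{3/2}/\sqrt N\le\log k$, so $\kappa(A)\le\lambda^C$. By Theorem B.7, $t=\lceil k\kappa(A)^2\rceil$ steps suffice. Each costs $N^C$ operations.

For item 3, we may assume $N\le\lambda^3$. Apply Theorem B.9 with $k=\min\{\lambda,N\}$, which is at least $c\lambda$ by (12). This gives $\lambda^{3/2}/\sqrt N\le C_B\log\lambda$. ∎

### B.4 Formal statement and proof of Theorem 3.1

**Theorem B.11 (Two-sided rate for the plain loss).** *For an admissible problem, $N\ge1/c_0$ and $t\ge1$, iteration (1) on the plain loss satisfies*
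$$\|u-u_N^{(t)}\|_\Omega\le M_uN^C\big(e^{-cN}+t^{-1/2}\big).$$
*If $\Omega\ne Q$ and $u\ne0$, there is $C_u$ such that, for all $N\ge C_u$ and $1\le t\le e^{N/C_u}$,*
$$\|u-u_N^{(t)}\|_\Omega\ge M_uN^{-C_u}\,t^{-1/2}.$$

*Proof.* The case $u=0$ is trivial, so normalize $M_u=1$. Take $\chi$ and $p^*$ from Lemmas B.4 and B.6 with $k=\lfloor c_0N\rfloor$. Then
$$\|p^*\|_2\le N^C,\qquad \|p^*-u\|_\Omega+\|A_0p^*-b_0\|_2\le N^Ce^{-cN}.$$
The upper bound follows from (5), (7) and Lemma B.3(b).

Suppose the lower bound fails. Then for every $j\in\mathbb N$ there are $N\ge j$ and $1\le t\le e^{N/j}$ such that $p=u_N^{(t)}$ satisfies $\sqrt t\,\|u-p\|_\Omega<N^{-j}$. All limits below are along this sequence, and constants may depend on $u$.

Call a quantity *negligible* if it is $O(N^{-s})$ for every fixed $s$. Both $\sqrt t\,\|u-p\|_\Omega$ and $te^{-cN}$, for any fixed $c>0$, are negligible. By Lemma B.3(d) and (7),
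$$|\langle p,q\rangle|\le N^C\sqrt t\,\|q\|_\Omega\qquad(q\in\mathbb Q_N).\tag{13}$$

**1. A uniformly smooth comparison polynomial.** Multiply $u$ by a fixed smooth cutoff to obtain $\bar u\in C^\infty(Q)$ with $\bar u=u$ on $\Omega_{r/2}\supseteq\Omega_{3\delta}$. Lemmas B.4 and B.6 give $\|p^*-\chi\bar u\|_Q\le N^Ce^{-cN}$.

Let $\bar u_N$ be the Chebyshev truncation of $\bar u$ to $\mathbb Q_{\lfloor N/2\rfloor}$. The Chebyshev coefficients of $\bar u$ decay faster than any power, so $\bar u-\bar u_N$ is negligible in every $C^s(Q)$. Put
$$q^*=p^*+(1-\chi)\bar u_N\in\mathbb Q_N .$$
Then $\|q^*-u\|_\Omega\le N^Ce^{-cN}$, so $\sqrt t\,\|p-q^*\|_\Omega$ is negligible. The polynomial
$$q^*-\bar u_N=(p^*-\chi\bar u)+\chi(\bar u-\bar u_N)$$
is negligible on $Q$, and by (F4) so are its derivatives. Thus $q^*\to\bar u$ in $C^\infty(Q)$.

**2. From nodal sums to integrals.** Let $\mu$ be the product Chebyshev probability measure on $Q$, with $L^2$ norm $\|\cdot\|_\mu$. Define
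$$\omega(x)=\prod_{i=1}^n(1-x_i^2),\qquad S_i=x_i\partial_i-(1-x_i^2)\partial_i^2,$$
$$W=1+\sum_{i=1}^nS_i,\qquad R=\prod_{i=1}^n\prod_{l=N-2}^{N+2}(1-l^{-2}S_i),$$
where $x_i$ now denotes the $i$-th coordinate. The tensor Chebyshev polynomials satisfy $S_iT_{\mathbf m}=m_i^2T_{\mathbf m}$. So $W$ and $R$ are symmetric on polynomials in $L^2(\mu)$, and $R$ maps $\mathbb Q_{N+2}$ into $\mathbb Q_{N-3}$. Moreover, $R$ is a differential operator of order $10n$. Its coefficients are polynomials of bounded degree that converge to those of the identity.

Set $F=R(\omega p)$ and $F^*=R(\omega q^*)$. By step 1, $F^*\to\omega\bar u$ in $C^\infty(Q)$.

For $f\in\mathbb Q_N$, the product $p\,\omega Rf$ lies in $\mathbb Q_{2N-1}$ and vanishes on $\partial Q$. CGL quadrature for $\mu$ is exact on $\mathbb Q_{2N-1}$ and has weight $N^{-n}$ at every interior node. Therefore, by (13) and (6),
$$\Big|\int Ff\,d\mu\Big|=N^{-n}\,|\langle p,\omega Rf\rangle|\le N^C\sqrt t\,\|f\|_\Omega\qquad(f\in\mathbb Q_N).\tag{14}$$

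**3. The limit is smooth.** Fix $s\in\mathbb N$ and take $f=W^{2s}(F-F^*)$. This is a differential operator of fixed order, with bounded coefficients, applied to $p-q^*$. By (6), $\sqrt t\,\|f\|_\Omega$ is negligible. Hence (14) gives
$$\|W^sF\|_\mu^2\le\|W^sF\|_\mu\,\|W^sF^*\|_\mu+o(1).$$
So $\|W^sF\|_\mu$ is bounded for each $s$. The Chebyshev coefficient of $F$ with index $\mathbf m$ is thus at most $C_s(1+|\mathbf m|^2)^{-s}$ in modulus, uniformly along the sequence. By (F4), $F$ is bounded in every $C^s(Q)$. A subsequence therefore converges uniformly to some $F_\infty\in C^\infty(Q)$. Since $\|F-F^*\|_\Omega\to0$, we have $F_\infty=\omega u$ on $\Omega$.

**4. The limit vanishes outside $\Omega$.** Fix $y\in Q\setminus\Omega$ and let
$$B(x)=\big(1-|x-y|^2/(4n)\big)^{\lfloor N/2\rfloor}\in\mathbb Q_N .$$
This polynomial is nonnegative on $Q$. It is at least a positive constant within distance $N^{-1/2}$ of $y$, so $\int B\,d\mu\ge N^{-C}$. On $Q$, outside any fixed neighborhood of $y$, it is exponentially small in $N$. Thus $f=B/\int B\,d\mu$ is an approximate identity at $y$, and $\sqrt t\,\|f\|_\Omega$ is negligible. Passing to the limit in (14) gives $F_\infty(y)=0$.

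**5. Contradiction.** Take $z\in\partial\Omega$ interior to $Q$, as in Lemma B.8. By step 4 and continuity, all derivatives of $F_\infty$ vanish at $z$. By (3), $z$ is a limit of interior points of $\Omega$, so all derivatives of $\omega u$ also vanish at $z$. Since $\omega(z)\ne0$ and $U_r$ is connected, $u=0$. This contradicts $M_u=1$. ∎

**Corollary B.12 (Exponential separation).** *Let $\Omega\ne Q$. For small $\epsilon$, if gradient descent on the plain loss has precision $\epsilon$, then $Nt\ge\epsilon^{-c}$.*

*Proof.* Apply Theorem B.11 to $u=1$. By (12), $N\ge c\log(1/\epsilon)\ge C_u$. Either $t>e^{N/C_u}\ge\epsilon^{-c}$, or $N^{C_u}\sqrt t\ge1/\epsilon$. Both cases give the claim. ∎

### B.5 Formal statement and proof of Proposition 5.3

Let $\Omega=Q=[-1,1]$ and $L=\sum_{\alpha=0}^da_\alpha\partial^\alpha$, where $d\ge1$, the coefficients are continuous, and $a_d$ has no zeros. Let $B_1,\dots,B_d$ be linear combinations of derivatives of order below $d$ at $\pm1$. Assume that $Lv=0$ and $B_1v=\dots=B_dv=0$ force $v=0$.

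Let $A$ have rows $p\mapsto Lp(x_j)$ for $0\le j\le N$ and $p\mapsto\sqrt N B_ip$ for $1\le i\le d$. Let $b$ be the corresponding data of $u$.

**Proposition B.13 (Interval case).** *Let $u$ be holomorphic and bounded by $M$ in $\mathcal E_\rho$. For all large $N$,*
$$\|u-u_N^{(t)}\|_Q\le CM\big(N^{2d}\rho^{-N}+e^{-t/\kappa(A)^2}\big),\qquad \kappa(A)\le CN^{2d}.$$
*Suppose $\widetilde A$ agrees with $A$ on polynomials of degree at most $d$, and its row at $x_0$ involves only $x_0,\dots,x_k$. Then $\kappa(\widetilde A)\ge c_kN^{2d}$.*

*Proof.* **1. Stability.** We use the classical compactness argument for collocation. Discrete orthogonality gives $\|p\|_\mu^2\le N^{-1}\|p\|_2^2\le4\|p\|_\mu^2$ on $\mathbb Q_N$. So the CGL interpolation operators $I_N:C(Q)\to L^2(\mu)$ are uniformly bounded. By Weierstrass's theorem, $I_Nf\to f$ in $L^2(\mu)$ for continuous $f$.

We claim that, for large $N$,
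$$\|p\|_*:=\|p\|_{C^{d-1}(Q)}+\|p^{(d)}\|_\mu\le CN^{-1/2}\|Ap\|_2.\tag{15}$$
Otherwise there is a sequence $p\in\mathbb Q_N$, with $N\to\infty$, such that $\|p\|_*=1$ and $N^{-1/2}\|Ap\|_2\to0$. It is bounded in $H^d(-1,1)$, so a subsequence converges in $C^{d-1}(Q)$ to some $v$. Now
$$p^{(d)}=I_N(Lp/a_d)-I_N\Big(\sum_{\alpha<d}a_\alpha p^{(\alpha)}/a_d\Big)\longrightarrow-\sum_{\alpha<d}a_\alpha v^{(\alpha)}/a_d\quad\text{in }L^2(\mu).$$
Thus $Lv=0$, all $B_iv=0$, and $\|v\|_*=1$, a contradiction. Since $\|p\|_2\le\sqrt{N+1}\,\|p\|_Q$, (15) gives $\sigma_{\min}(A)\ge c$.

**2. Conditioning.** We have $\|T_j'\|_\mu^2\le Cj^3$, so Cauchy–Schwarz gives $\|p'\|_\mu\le CN^2\|p\|_\mu$. Using Sobolev embedding for the boundary rows,
$$\|Ap\|_2\le C\sqrt N\sum_{\alpha\le d}\|p^{(\alpha)}\|_\mu\le CN^{2d}\|p\|_2 .$$

**3. Error.** Let $p^*$ be the degree-$N$ Chebyshev truncation of $u$. By (F2) and (F4),
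$$\|u-p^*\|_{C^d(Q)}\le CM\sum_{j>N}j^{2d}\rho^{-j}\le CMN^{2d}\rho^{-N}.$$
Also $\|b-Ap^*\|_2\le C\sqrt N\|u-p^*\|_{C^d(Q)}$ and $\|b\|_2\le CM\sqrt N$. The error bound follows from (15) and Lemma B.3(a).

**4. Finite differences.** Let $w_0,\dots,w_k$ be the weights in the row of $\widetilde A$ at $x_0=1$. Applying this row to $(x-1)^d$ gives
$$\sum_{j\le k}w_j(x_j-1)^d=d!\,a_d(1).$$
Since $|x_j-1|\le(\pi k/N)^2/2$, we get $\|\widetilde A\|\ge c_kN^{2d}$. For the constant vector $\mathbf 1$, we have $\|\widetilde A\mathbf 1\|_2=\|A\mathbf 1\|_2\le C\|\mathbf 1\|_2$. Hence $\sigma_{\min}(\widetilde A)\le C$, which completes the proof. ∎
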